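# A Short Proof of the Tam–Pesenti Bounds for Distributionally Robust Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tam and Pesenti bound a multivariate distributionally robust optimization (DRO) problem by two univariate problems and, for signed Choquet integrals, identify the quantile functions that attain the bounds. We give short proofs of both steps under the original hypotheses. The main simplification concerns the worst-case quantile function under Bregman-Wasserstein uncertainty. One exchange between two non-decreasing functions replaces the theorem on generalized isotonic regression, the block structure of isotonic projections, and the max-min formula. The argument needs no additional growth condition on the Bregman generator and no continuity in the Lagrange multiplier.

*Key words:* distributionally robust optimization, Wasserstein distance, Bregman-Wasserstein divergence, signed Choquet integral, isotonic projection

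## 1. Introduction

A decision maker who distrusts the distribution of a vector of risk factors $\boldsymbol X$ may assess an aggregate loss $g(\boldsymbol X)$ by its worst-case risk

$$\sup_{\boldsymbol Y\in\mathcal U}\rho\big(g(\boldsymbol Y)\big),\tag{1}$$

where $\rho$ is a law-invariant risk functional and $\mathcal U$ is an uncertainty set around $\boldsymbol X$. If $\mathcal U$ is a Wasserstein ball and $g$ is linear, then (1) is equivalent to a univariate problem (Mao et al. (2025), Wu et al. (2022)). Aolaritei et al. (2022) study images of transport balls under more general maps, and Huang et al. (2026) characterize when the reduction to one dimension is exact.

The main result of Tam and Pesenti (2025) treats Lipschitz $g$ and has two parts. The first (their Theorem 1 and Proposition 1) places the image of a multivariate Wasserstein ball between two univariate balls. The second (their Theorem 6) solves the univariate problem for signed Choquet integrals, and does so for Bregman-Wasserstein (BW) balls. It extends a result of Pesenti and Vanduffel (2024) and carries most of the technical work.

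Existing proofs of the second part rest on the structure theory of isotonic regression. Tam and Pesenti minimize a Lagrangian by Theorem 3.1 of Barlow and Brunk (1972). They then locate the multiplier through continuity and an ordering property, for which they develop the block structure and the max-min formula of isotonic projections in an appendix. Liu et al. (2026a) allow more general distortions and also prove existence. They use least concave majorants under a two-sided growth condition on the generator. For other generators they use a generalized isotonic regression lemma, which assumes that the candidate solution is square integrable. For $p$-Wasserstein balls, Liu et al. (2026b) describe the solution by a max-min formula.

Our proof uses only the definition of the isotonic projection as a nearest point. If an optimizer and the projection lie on opposite sides of a level, we move both towards that level while keeping them non-decreasing. This lowers the sum of their two costs, which is impossible. The resulting comparison principle gives both the formula for the optimizer and the ordering property.

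These two consequences are classical in isotonic regression (Barlow et al. (1972)). Comparing optimizers by an exchange is familiar from Topkis (1978), and Jordan et al. (2020) analyze finite isotonic regression one level at a time. Our contribution is the exchange (7) and the proof built on it. For the first part, whose proof was already elementary, the gain is smaller. We keep the known idea of translating along the linear part of $g$, and remove the coordinate computations and the case distinction between norms.

Section 2 fixes notation and Section 3 proves the set inclusions. Section 4 proves the comparison principle, the formula for the worst-case quantile function, and the resulting bounds.

## 2. Multivariate Wasserstein Uncertainty

The probability space is non-atomic, so it carries a random vector with any prescribed distribution. Fix $a,p\ge1$ and let $\frac1a+\frac1b=1$. Write $\mathcal L^p_n$ for the $n$-dimensional random vectors with finite $p$-th moment, and define

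$$W(\boldsymbol X,\boldsymbol Y):=\min\Big\{\mathbb E\big[\|\boldsymbol X'-\boldsymbol Y'\|_a^p\big]^{1/p}\ \Big|\ \boldsymbol X'\overset d=\boldsymbol X,\ \boldsymbol Y'\overset d=\boldsymbol Y\Big\}.$$

It is standard that the minimum is attained (Villani (2003)).

**Definition 1 (Uncertainty Sets).** For $\boldsymbol X\in\mathcal L^p_n$, $\varepsilon\ge0$, and measurable $g:\mathbb R^n\to\mathbb R$, let

$$\mathcal U^n_\varepsilon(\boldsymbol X):=\{\boldsymbol Y\in\mathcal L^p_n\mid W(\boldsymbol X,\boldsymbol Y)\le\varepsilon\},$$

$$g\big(\mathcal U^n_\varepsilon(\boldsymbol X)\big):=\{Z\mid Z\overset d=g(\boldsymbol Y)\text{ for some }\boldsymbol Y\in\mathcal U^n_\varepsilon(\boldsymbol X)\}.$$

The superscript is dropped when $n=1$.

The image is taken up to equality in distribution, as in the December 2026 version of Tam and Pesenti (2025). This does not affect (1), and the first inclusion in (3) below is false without it. Indeed, let $\Omega=(0,1)$ with Lebesgue measure, $Z(\omega)=\omega$, $g(\boldsymbol x)=x_1$, and let $\boldsymbol X$ be uniform on the unit square. Then $Z\in\mathcal U_0(g(\boldsymbol X))$. If $\boldsymbol Y\overset d=\boldsymbol X$ and $Y_1=Z$ almost surely, the uniform variable $Y_2$ would be both a function of $Y_1$ and independent of it.

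## 3. DRO with Wasserstein Uncertainty

We consider aggregation functions

$$g(\boldsymbol x)=\tilde g(\boldsymbol x^{(1)})+\boldsymbol\beta^T\boldsymbol x^{(2)},\qquad \boldsymbol x=(\boldsymbol x^{(1)},\boldsymbol x^{(2)})\in\mathbb R^m\times\mathbb R^{n-m},\tag{2}$$

and set $\kappa:=\|\boldsymbol\beta\|_b$. Every function has this form with $m=n$ and $\kappa=0$.

**Theorem 1 (Lipschitz aggregation).** *Let $g$ have the form (2) and be $K$-Lipschitz for $\|\cdot\|_a$. For all $\boldsymbol X\in\mathcal L^p_n$ and $\varepsilon\ge0$,*

$$\mathcal U_{\kappa\varepsilon}\big(g(\boldsymbol X)\big)\subseteq g\big(\mathcal U^n_\varepsilon(\boldsymbol X)\big)\subseteq\mathcal U_{K\varepsilon}\big(g(\boldsymbol X)\big).\tag{3}$$

*Consequently, the suprema of any law-invariant $\rho$ over the three sets are ordered in the same way.*

**Proof.** Applying $g$ to a coupling $(\boldsymbol X',\boldsymbol Y')$ of $\boldsymbol X$ and $\boldsymbol Y$ gives a coupling of $g(\boldsymbol X)$ and $g(\boldsymbol Y)$ with $|g(\boldsymbol X')-g(\boldsymbol Y')|\le K\|\boldsymbol X'-\boldsymbol Y'\|_a$. This proves the second inclusion.

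The first is trivial if $\kappa=0$. Otherwise, as $\|\cdot\|_b$ is the dual norm of $\|\cdot\|_a$, there is $\boldsymbol v=(\boldsymbol 0,\boldsymbol v^{(2)})$ with $\boldsymbol\beta^T\boldsymbol v^{(2)}=1$ and $\|\boldsymbol v\|_a=1/\kappa$. Thus $g(\boldsymbol x+t\boldsymbol v)=g(\boldsymbol x)+t$ for all $\boldsymbol x$ and $t$.

Let $Z\in\mathcal U_{\kappa\varepsilon}(g(\boldsymbol X))$ and let $(S,T)$ be an optimal coupling of $g(\boldsymbol X)$ and $Z$. Given $(S,T)=(s,t)$, draw $\boldsymbol X'$ from the conditional distribution of $\boldsymbol X$ given $g(\boldsymbol X)=s$. Then $\boldsymbol X'\overset d=\boldsymbol X$ and $g(\boldsymbol X')=S$. Hence $\boldsymbol Y:=\boldsymbol X'+(T-S)\boldsymbol v$ satisfies

$$g(\boldsymbol Y)=T\overset d=Z\qquad\text{and}\qquad W(\boldsymbol X,\boldsymbol Y)\le\tfrac1\kappa\,\mathbb E\big[|T-S|^p\big]^{1/p}\le\varepsilon.\qquad\square$$

The equality cases of Tam and Pesenti follow at once. If $\tilde g$ is $L$-Lipschitz, then Hölder's inequality gives

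$$|g(\boldsymbol x+\boldsymbol z)-g(\boldsymbol x)|\le L\|\boldsymbol z^{(1)}\|_a+\kappa\|\boldsymbol z^{(2)}\|_a\le\|(L,\kappa)\|_b\,\|\boldsymbol z\|_a .$$

So if $m=0$, or if $a=1$ and $L\le\kappa$, we may take $K=\kappa$, and the three sets in (3) coincide.

The proof also covers their locally Lipschitz version, in which the first block of every random vector is confined to a compact set $C$. It evaluates $g$ only on $C\times\mathbb R^{n-m}$, and $\boldsymbol v$ does not move the first block.

## 4. Explicit Bounds for Signed Choquet Integrals

In this section, integrals are over $(0,1)$ with respect to Lebesgue measure, and functions that agree almost everywhere (a.e.) are identified. Passing to left-continuous versions, the non-decreasing functions on $(0,1)$ are exactly the quantile functions.

Let $h:[0,1]\to\mathbb R$ be absolutely continuous and non-constant with $h(0)=0$. Its weight function $\gamma(u):=h'(1-u)$ is then integrable and non-zero. As in Tam and Pesenti (2025), we work with distributions that have a finite $p$-th moment and a finite signed Choquet integral, written in quantile form:

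$$I(q):=\int\gamma q,\qquad q\in\mathcal Q:=\{q\in L^p(0,1)\mid q\text{ non-decreasing},\ \gamma q\in L^1(0,1)\}.$$

By a *generator* we mean a differentiable, strictly convex $\phi:\mathbb R\to\mathbb R$ with $\lim_{x\to\pm\infty}\phi'(x)=\pm\infty$. Thus $\phi'$ is a continuous increasing bijection of $\mathbb R$. Fix a reference quantile function $f\in\mathcal Q$ and put

$$B_\phi(y,x):=\phi(y)-\phi(x)-\phi'(x)(y-x),\qquad D(q):=\int B_\phi(q,f)\in[0,\infty].$$

The quantity $D(q)$ is the BW divergence from $q$ to $f$, since the comonotonic coupling minimizes the expected Bregman cost (Pesenti and Vanduffel (2024), Theorem 3.2). For $\varepsilon>0$, a *worst-case quantile function* is a solution of

$$\max_{q\in\mathcal Q}\ I(q)\qquad\text{subject to}\qquad D(q)\le\varepsilon.\tag{4}$$

### 4.1. A Comparison Principle

**Definition 2 (Isotonic Projection).** Let $\ell:(0,1)\to\mathbb R$ be square integrable or non-decreasing. Its isotonic projection $\ell^\uparrow$ is the non-decreasing function $j$ that minimizes $\int(j-\ell)^2$.

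In the first case $\ell^\uparrow$ is the Hilbert space projection onto a closed convex cone, and in the second $\ell^\uparrow=\ell$.

The next definition expresses that $q$ minimizes $\int(\phi(q)-\ell q)$ against bounded perturbations, without requiring this integral to exist.

**Definition 3 (Isotonic Fit).** Let $\phi$ be a generator and $\ell$ a measurable function. A non-decreasing $q:(0,1)\to\mathbb R$ is a *$(\phi,\ell)$-fit* if

$$\int\big[\phi(q+w)-\phi(q)-\ell w\big]\ge0\tag{5}$$

for every bounded $w$ such that $q+w$ is non-decreasing. The integrand must have an integrable negative part, and the value $+\infty$ is allowed.

The projection $\ell^\uparrow$ is an $(x^2/2,\ell)$-fit, because the integrand in (5) is then $\frac12(\ell^\uparrow+w-\ell)^2-\frac12(\ell^\uparrow-\ell)^2$. Taking $w$ to be a small constant of either sign shows that

$$\int(\ell^\uparrow-\ell)=0.\tag{6}$$

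**Lemma 1 (Comparison principle).** *For $i=1,2$, let $q_i$ be a $(\phi_i,\ell_i)$-fit. If $\ell_1\le\ell_2$, then $\phi_1'(q_1)\le\phi_2'(q_2)$ a.e.*

**Proof.** It suffices to show that $A:=\{\phi_2'(q_2)<c<\phi_1'(q_1)\}$ is a null set for each rational $c$. Let $z_i:=(\phi_i')^{-1}(c)$ and

$$w:=\min\big\{(q_1-z_1)_+,\ (z_2-q_2)_+,\ 1\big\},\tag{7}$$

so that $w>0$ exactly on $A$. The functions

$$\begin{aligned}
q_1-w&=\max\big\{\min(q_1,z_1),\ \ q_1-(z_2-q_2)_+,\ \ q_1-1\big\},\\
q_2+w&=\min\big\{q_2+(q_1-z_1)_+,\ \ \max(q_2,z_2),\ \ q_2+1\big\}
\end{aligned}$$

are non-decreasing, since every entry is. Adding the two corresponding inequalities (5) gives

$$\int\Big(\big[\phi_1(q_1-w)-\phi_1(q_1)\big]+\big[\phi_2(q_2+w)-\phi_2(q_2)\big]+(\ell_1-\ell_2)w\Big)\ge0 .$$

On $A$ we have $q_1-w\ge z_1$ and $q_2+w\le z_2$. By strict convexity, the first bracket is then less than $-cw$ and the second is less than $cw$. So the integrand is negative on $A$ and zero elsewhere, and $A$ is null. $\square$

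**Corollary 1.** *Let each of $\ell,\ell_1,\ell_2$ be square integrable or non-decreasing.*

*i) Every $(\phi,\ell)$-fit $q$ satisfies $\phi'(q)=\ell^\uparrow$.*

*ii) If $\ell_1\le\ell_2$, then $\ell_1^\uparrow\le\ell_2^\uparrow$.*

**Proof.** For *i)*, apply Lemma 1 to $q$ and $\ell^\uparrow$ in both orders. For *ii)*, apply it to $\ell_1^\uparrow$ and $\ell_2^\uparrow$. $\square$

### 4.2. Worst-case Quantile Function

For $\lambda>0$, define

$$\ell_\lambda:=\phi'(f)+\frac\gamma\lambda,\qquad q_\lambda:=(\phi')^{-1}\big(\ell_\lambda^\uparrow\big).$$

These functions are well defined in both cases below, as $\ell_\lambda$ is non-decreasing in the first and square integrable in the second.

**Theorem 2 (Worst-case quantile function).** *Let $\phi$ be a generator and $\varepsilon>0$. Suppose that*

*i) $\gamma$ is non-decreasing, or*

*ii) $\gamma$ is non-negative and $\int\big(\phi'(f)^2+\gamma^2\big)<\infty$.*

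*If (4) has a solution, then the equation $D(q_\lambda)=\varepsilon$ has exactly one root $\lambda^*>0$, and $q_{\lambda^*}$ is the only solution of (4).*

**Proof.** *Step 1: a multiplier.* We take a slope of the value function, as is standard in convex programming (Rockafellar (1970)). For $e\ge0$, let

$$V(e):=\sup\{I(k)\mid k\in\mathcal Q,\ D(k)\le e\}\ \ge\ I(f).$$

Since $\mathcal Q$ and $D$ are convex and $I$ is linear, $V$ is concave. It is non-decreasing and finite at $\varepsilon>0$, hence finite everywhere. Let $\lambda^*$ be a supergradient of $V$ at $\varepsilon$. Then

$$I(k)\le V(\varepsilon)+\lambda^*\big(D(k)-\varepsilon\big)\qquad\text{for all }k\in\mathcal Q\text{ with }D(k)<\infty.\tag{8}$$

To see that $\lambda^*>0$, we show that the left side of (8) is unbounded. If $\gamma>0$ on a set of positive measure, then in both cases there is $s\in(0,1)$ such that $\gamma$ is non-negative and not a.e. zero on $(s,1)$. Replace $f$ by $\max(f,N)$ on $(s,1)$. Otherwise $\gamma\le0$, and we replace $f$ by $\min(f,-N)$ on an interval $(0,s)$, $s<1$, on which $\gamma$ is not a.e. zero. The resulting function $k_N$ is non-decreasing and differs from $f$ only where both take values in a bounded interval. Thus $k_N\in\mathcal Q$ and $D(k_N)<\infty$, while $I(k_N)\to\infty$ as $N\to\infty$ by monotone convergence.

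*Step 2: the formula.* Let $q$ be any solution of (4). Taking $k=q$ in (8) gives $D(q)=\varepsilon$. If $w$ is bounded and $q+w$ is non-decreasing, then $q+w\in\mathcal Q$, and (8) yields

$$0\le D(q+w)-D(q)-\frac1{\lambda^*}\int\gamma w=\int\big[\phi(q+w)-\phi(q)-\ell_{\lambda^*}w\big].$$

This also holds if $D(q+w)=\infty$, as the last integrand is bounded below by the integrable function $-B_\phi(q,f)-\gamma w/\lambda^*$. Hence $q$ is a $(\phi,\ell_{\lambda^*})$-fit, and $q=q_{\lambda^*}$ by Corollary 1 *i)*.

*Step 3: uniqueness of the root.* Let $0<\mu<\lambda$. Then $\ell_\lambda^\uparrow$ lies between $\phi'(f)$ and $\ell_\mu^\uparrow$ a.e., and it differs from $\ell_\mu^\uparrow$ on a set of positive measure. In case *i)* this is immediate, because the projections can be dropped. In case *ii)* it follows from Corollary 1 *ii)*, applied to $\phi'(f)\le\ell_\lambda\le\ell_\mu$, and from (6), which gives

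$$\int\big(\ell_\mu^\uparrow-\ell_\lambda^\uparrow\big)=\Big(\frac1\mu-\frac1\lambda\Big)\int\gamma>0.$$

So $q_\lambda$ lies between $f$ and $q_\mu$, and $q_\lambda\neq q_\mu$. As $B_\phi(y,x)$ increases strictly when $y$ moves away from $x$, the values $D(q_\lambda)$ and $D(q_\mu)$ cannot both equal $\varepsilon$. $\square$

Theorem 2 is Theorem 6 of Tam and Pesenti (2025), with the small addition that the root is also unique in case *i)*, where they select the smallest root. Because the proof starts from an optimizer, it never has to check that a candidate $q_\lambda$ is integrable or that $D(q_\lambda)$ is continuous in $\lambda$.

The proviso that a solution exists is part of their statement, and it cannot be removed. For $\phi(x)=x^2/2$, $f=0$, and $\gamma(u)=(1-u)^{-1/2}$, case *i)* holds but $D(q_\lambda)=\infty$ for every $\lambda>0$.

### 4.3. Bounds for Multivariate Risks

Combining the two theorems gives the explicit bounds in Proposition 6 of Tam and Pesenti (2025). We write $I_h(Z):=I(F_Z^{-1})$.

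**Proposition 1 (Multivariate Wasserstein distance).** *In the setting of Theorem 1, let $p=2$ and $f:=F^{-1}_{g(\boldsymbol X)}$. Let $\gamma\in L^2(0,1)$ be non-decreasing or non-negative. Then*

$$R(\kappa\varepsilon)\le\sup_{\boldsymbol Y\in\mathcal U^n_\varepsilon(\boldsymbol X)}I_h\big(g(\boldsymbol Y)\big)\le R(K\varepsilon),$$

*where $R(0):=I(f)$ and, for $\delta>0$,*

$$R(\delta):=\int\gamma\,(f+t\gamma)^\uparrow,$$

*with $t>0$ the unique root of $\|(f+t\gamma)^\uparrow-f\|_2=\delta$. If $\gamma$ is non-decreasing, then $R(\delta)=I(f)+\delta\|\gamma\|_2$.*

**Proof.** By Theorem 1, it suffices to show that $R(\delta)$ is the supremum of $I_h$ over $\mathcal U_\delta(g(\boldsymbol X))$. This is clear for $\delta=0$. For $\delta>0$, the quantile functions of this set are the non-decreasing $q$ with $\|q-f\|_2\le\delta$. They form a closed, bounded, convex subset of $L^2(0,1)$, on which the continuous linear functional $I$ attains its maximum by weak compactness. Now apply Theorem 2 with $\phi(x)=x^2/2$, tolerance $\delta^2/2$, and $t=1/\lambda^*$. If $\gamma$ is non-decreasing, the projection can be dropped and $t=\delta/\|\gamma\|_2$. $\square$

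## 5. Conclusion

The bounds of Tam and Pesenti follow from two explicit perturbations. A translation along the linear part of the aggregation function, together with the Lipschitz inequality, gives the set inclusions. The exchange (7) identifies the worst-case quantile function for every generator and also yields the uniqueness of its multiplier. No structure theory of isotonic regression is needed.

## References

Aolaritei L, Lanzetti N, Chen H, Dörfler F (2022) Distributional uncertainty propagation via optimal transport. arXiv:2205.00343.

Barlow RE, Bartholomew DJ, Bremner JM, Brunk HD (1972) *Statistical Inference under Order Restrictions* (Wiley).

Barlow RE, Brunk HD (1972) The isotonic regression problem and its dual. *Journal of the American Statistical Association* 67(337):140–147.

Huang C, Li JYM, Mao T (2026) When Wasserstein DRO reduces exactly: Complete characterizations of projection equivalence and regularization. Preprint, Optimization Online.

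Jordan AI, Mühlemann A, Ziegel JF (2020) Optimal solutions to the isotonic regression problem. arXiv:1904.04761.

Liu P, Vanduffel S, Bernard C (2026a) Robust distortion riskmetrics over Bregman–Wasserstein balls and their intersections. arXiv:2611.04021.

Liu Y, Wang Q, Wang Y (2026b) Robust distortion riskmetrics under Wasserstein ambiguity. arXiv:2610.09622.

Mao T, Wang R, Wu Q (2025) Model aggregation for risk evaluation and robust optimization. *Management Science*.

Pesenti SM, Vanduffel S (2024) Optimal transport divergences induced by scoring functions. *Operations Research Letters* 57. arXiv:2311.12183.

Rockafellar RT (1970) *Convex Analysis* (Princeton University Press).

Tam B, Pesenti SM (2025) Bounds for distributionally robust optimization problems. arXiv:2504.06381, revised December 2026.

Topkis DM (1978) Minimizing a submodular function on a lattice. *Operations Research* 26(2):305–321.

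Villani C (2003) *Topics in Optimal Transportation* (American Mathematical Society).

Wu Q, Li JYM, Mao T (2022) On generalization and regularization via Wasserstein distributionally robust optimization. arXiv:2212.05716.
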